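\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\vev}[1]{\langle #1\rangle}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{result}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\begin{document}
\title{Eigenvalue spectra and stability of large correlated networks under weak plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which eigenvalue distributions a large connectivity matrix can acquire under changes that vanish in the normalized Frobenius norm, and how rare those changes are. The matrices may be real ($\beta=1$) or complex ($\beta=2$), and need only have bounded norm and convergent mixed moments. The reachable distributions are exactly those whose logarithmic potential lies below that of the diagrammatic prediction, the Brown measure. For real matrices they must also be symmetric under conjugation. If the Brown measure has finite Coulomb energy, the fraction of changes that produce a reachable distribution decays as $\exp(-\beta N^2\Delta/2)$, where $\Delta$ is the increase in that energy. Here the size $N$ tends to infinity first, and the change then tends to zero. For networks with a variance profile and reciprocal correlations of one sign, we obtain an explicit threshold for stabilization by such changes. It depends on the covariances alone.
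\end{abstract}

\maketitle

Whether a large network of neurons or species returns to rest is decided by the eigenvalues of its connectivity matrix \cite{may,scs}. Kuczala and Sharpee \cite{ks} computed the eigenvalue density of Gaussian networks with a profile of variances and of correlations between reciprocal connections. Their purpose was to learn what plasticity, which creates these correlations, does to global stability. The calculation treats the network after learning as a typical sample with given pair statistics. Learning can select atypical changes, however, as it does in circuits optimized for stability \cite{hvg}. Moreover, the spectrum of a non-normal matrix can respond to changes too small to show in such statistics. We therefore ask which spectra an arbitrarily weak change can produce, how rare these changes are, and when they can stabilize a network.

Most earlier work describes typical matrices. The boundary found in \cite{ks} confines the spectrum under regularity assumptions \cite{ekr}. The output of the diagrammatic method is the Brown measure \cite{brown}. Eigenvalues converge to it after small random noise is added \cite{sniady,gwz}, and without added noise in a growing range of models \cite{ckmyz,hansong}. The classical large deviation formulas for eigenvalue distributions in the plane rest on explicit joint densities, as for the Ginibre and elliptic ensembles \cite{baz,hp}. The same is true for zeros of random polynomials \cite{zz}. Closest to the present work is \'Sniady's theorem that constraining the eigenvalues to follow the Brown measure does not lower Voiculescu's free entropy \cite{sniady2}. We find the cost of every other eigenvalue distribution, in the neighborhood of a given matrix. Normal limits of nilpotent operators \cite{herrero} are an older example of the spectral sensitivity involved. Finding the nearest stable matrix is a standard numerical problem \cite{np}.

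The activities of $N$ linearly coupled nodes obey $\dot x=-x+Jx$, and the network is stable when every eigenvalue of $J$ has real part below one. All matrices are over a fixed field, real ($\beta=1$) or complex ($\beta=2$). We write $\|X\|$ for the operator norm, $\mu_X$ for the empirical eigenvalue distribution, and
\begin{equation}
\|X\|_2^2=\frac1N\sum_{i,j}|X_{ij}|^2 .
\end{equation}
By weak plasticity we mean a change $J\to J+E$ with $\|E\|_2$ small. This norm is the root mean square change of a connection, in units of the usual strength $N^{-1/2}$.

Our only standing assumption on the deterministic sequence $J_N$ is the following.
\begin{itemize}
\item[(H)] For large $N$, $\|J_N\|\le K$, and the normalized trace of each word in $J_N,J_N^\dagger$ converges as $N\to\infty$.
\end{itemize}
For a probability measure $\nu$ on the plane, put
\begin{equation}
U_\nu(z)=\int\log|z-w|\,d\nu(w),\qquad \Sigma(\nu)=\int U_\nu\,d\nu .
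\end{equation}
Thus $-\Sigma(\nu)$ is the Coulomb energy. In terms of the singular values $s_i(X)$, define
\begin{equation}
L_\eta(X)=\frac1N\sum_i\log\max(s_i(X),\eta),\qquad U^\eta(z)=\lim_{N\to\infty}L_\eta(J_N-z).
\end{equation}
The limit exists by (H). As $\eta\downarrow0$, it decreases to the potential $U_\mu$ of a probability measure $\mu$ on $\{|z|\le K\}$, the Brown measure \cite{brown}. This is the measure obtained by Hermitization \cite{fz,ks} when $N\to\infty$ before the regulator is removed. We do not assume that $\mu_{J_N}$ converges to it.

\paragraph{Reachable spectra}
Write $\nu\preceq\mu$ if $\nu$ is a compactly supported probability measure with $U_\nu\le U_\mu$ everywhere. Let $\Rc$ be the set of these $\nu$, restricted in the real case to those invariant under complex conjugation. When $\Sigma(\mu)>-\infty$, define
\begin{equation}
I(\nu)=\frac\beta2\,[\Sigma(\mu)-\Sigma(\nu)]\quad\text{for }\nu\in\Rc,\qquad I(\nu)=+\infty\quad\text{otherwise}.
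\label{eq:rate}
\end{equation}
Let $P_\sigma$ denote probability when $E$ is uniform in the ball $\|E\|_2\le\sigma$. It measures the fraction of changes that achieve a given outcome, in the spirit of Gardner \cite{gardner}. Probability measures carry the weak topology, with bounded Lipschitz distance $d$.

\begin{result}{Theorem 1}
Assume (H).

(a) There are $E_N$ with $\|E_N\|_2\to0$ and $\mu_{J_N+E_N}\to\nu$ if and only if $\nu\in\Rc$.

(b) If $\Sigma(\mu)>-\infty$, then for every closed set $F$ and open set $O$ of probability measures,
\begin{align}
\limsup_{\sigma\to0}\limsup_{N\to\infty}N^{-2}\log P_\sigma(\mu_{J_N+E}\in F)&\le-\inf_F I,\label{eq:upper}\\
\liminf_{\sigma\to0}\liminf_{N\to\infty}N^{-2}\log P_\sigma(\mu_{J_N+E}\in O)&\ge-\inf_O I.\label{eq:lower}
\end{align}

(c) Part (b) also holds for $E_{ij}=\sigma\xi_{ij}/\sqrt N$, where the $\xi_{ij}$ are i.i.d., centered, sub-Gaussian and of unit variance, with a positive density on the given field whose logarithm has bounded second derivatives.
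\end{result}

The rate depends on the network only through $\mu$. A Jordan block and a cyclic permutation matrix, for example, have the same rate although their eigenvalues are entirely different. The rate also remains finite as $\sigma\to0$ for every reachable measure of finite energy.

\paragraph{Stabilizing changes}
Stability requires that all eigenvalues lie in a convex set. This is a half-plane in continuous time and a disk in discrete time.

\begin{result}{Theorem 2}
Assume (H). Let $\Omega$ be a nonempty closed convex set, invariant under conjugation in the real case. Let $\Rc_\Omega$ consist of the measures in $\Rc$ supported in $\Omega$.

(a) The $\|\cdot\|_2$ distance from $J_N$ to the matrices with spectrum in $\Omega$ tends to zero if $\Rc_\Omega\ne\emptyset$. Otherwise its lower limit is positive.

(b) Suppose that $\Sigma(\mu)>-\infty$ and that some measure in $\Rc$ has its support in the interior of $\Omega$. Then $\Rc_\Omega$ has a greatest element $\nu_*$ for the order $\preceq$, and $I(\nu_*)<\infty$. The upper and lower limits as $N\to\infty$ of
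\[
N^{-2}\log P_\sigma\big(\text{all eigenvalues of }J_N+E\text{ lie in }\Omega\big)
\]
both tend to $-I(\nu_*)$ as $\sigma\to0$. Conditionally on this event, $\mu_{J_N+E}\to\nu_*$ in probability, in the same order of limits.
\end{result}

In particular, changes of vanishing size can make the network stable exactly when $\alpha_*\le1$, where
\begin{equation}
\alpha_*=\min_{\nu\in\Rc}\ \max_{z\in\supp\nu}\re z .
\label{eq:alpha}
\end{equation}

\paragraph{Reciprocal correlations}
We now evaluate this threshold for the networks of \cite{ks}. Let $g\ge0$ and $\tau$ be bounded real functions on $[0,1]^2$, continuous almost everywhere, with $\tau$ symmetric and $|\tau|\le1$. Put $t(x,y)=\tau(x,y)g(x,y)g(y,x)$, and let subscripts $ij$ denote values at $(i/N,j/N)$. The pairs $(J_{ij},J_{ji})$, $i\le j$, are independent and centered, and the variables $\sqrt N J_{ij}$ are uniformly sub-Gaussian. For $i\ne j$,
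\begin{equation}
\vev{|J_{ij}|^2}=g_{ij}^2/N,\qquad \vev{J_{ij}J_{ji}}=t_{ij}/N .
\label{eq:model}
\end{equation}
The standard net bound and planar moment expansion \cite{shl} give (H) almost surely. The limiting moments, and hence $\mu$, depend only on $g$ and $t$. With $t_+=\max(t,0)$, define
\begin{equation}
\Lambda=\inf_{c}\ \operatorname*{ess\,sup}_x\Big[\frac1{c(x)}+\int_0^1t_+(x,y)\,c(y)\,dy\Big],
\label{eq:Lambda}
\end{equation}
where $c$ ranges over bounded positive measurable functions.

\begin{result}{Theorem 3}
For the model (\ref{eq:model}), $0\le\alpha_*\le\Lambda$. If $\tau\ge0$ everywhere or $\tau\le0$ everywhere, then $\alpha_*=\Lambda$. If $\inf(1-|\tau|)g^2>0$, then $\Sigma(\mu)>-\infty$.
\end{result}

For correlations of one sign, the variances therefore drop out once the covariances $t$ are fixed. A network with no positive reciprocal correlations can be stabilized by weak plasticity at any gain.

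For constant $g$ and $\tau$, the right edge of $\mu$ is $g(1+\tau)$ \cite{scss}, whereas $\alpha_*=2g\sqrt{\tau_+}$. When $|\tau|<1$ and
\begin{equation}
2g\sqrt{\tau_+}<1<g(1+\tau),
\end{equation}
the stabilizing changes make up a fraction $e^{-I(\nu_*)N^2}$ to leading exponential order, with $0<I(\nu_*)<\infty$. When $2g\sqrt{\tau_+}>1$, no sufficiently weak change stabilizes the network.

The exponent can be explicit. Take $\tau=0$ and let $\Omega$ be the unit disk. Then $U_\mu(z)=\log g+(|z|^2/g^2-1)/2$ for $|z|\le g$, and $\Sigma(\mu)=\log g-1/4$. The uniform measure on the unit circle maximizes $\Sigma$ among measures on $\Omega$, and it is reachable when $g\ge\sqrt e$. In that range $I(\nu_*)=\frac\beta2(\log g-\frac14)$.

The proofs compare volumes in block triangular coordinates. The diagonal blocks carry all the eigenvalues but only a small fraction of the $N^2$ coordinates. Changing these blocks alters the volume element by a ratio of Vandermonde-type products, which gives (\ref{eq:rate}). For the upper bound, we show that noise of size $\sigma^2$ in the blocks restores the energy of the Brown measure, from any starting point in the ball. For the lower bound, we order the eigenvalues so that a small change within blocks of bounded size produces any $\nu\in\Rc$. Full proofs are in the Appendix.

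These results have several limits. We do not treat a prescribed decay of $\sigma$ with $N$, and the changes need not be small in operator norm. For correlations of mixed sign, (\ref{eq:alpha}) is exact but (\ref{eq:Lambda}) is only an upper bound. We also do not claim that a local learning rule finds the stabilizing changes. Finally, if $\|E\|$ stays bounded, then $\|e^{s(J+E)}-e^{sJ}\|_2=O(\|E\|_2)$ at each fixed time $s$. Such a change preserves the original growth as a long transient.

In summary, the diagrammatic prediction determines all the eigenvalue distributions that weak plasticity can reach and, when its energy is finite, the cost of each. In the networks of \cite{ks}, only positive reciprocal correlations can create an instability that no weak change removes.

\appendix
\section{Appendix}

\paragraph{Potentials and singular values}
We use standard potential theory \cite{st} and matrix inequalities \cite{bhatia}. The probability measures with second moment below a fixed bound form a compact set, and the second moment of $\mu_X$ is at most $\|X\|_2^2$. On such a set, $\nu\mapsto U_\nu$ is continuous into $L^1_{\rm loc}$, and
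\[
\Sigma_M(\nu)=\iint\max(\log|z-w|,-M)\,d\nu(z)\,d\nu(w)
\]
is continuous. Since $\Sigma_M\downarrow\Sigma$, the function $\Sigma$ is upper semicontinuous there. An inequality between potentials that holds almost everywhere holds everywhere.

Mirsky's inequality, $N^{-1}\sum_i|s_i(X)-s_i(X')|^2\le\|X-X'\|_2^2$, shows that $L_\eta$ is $\eta^{-1}$-Lipschitz for $\|\cdot\|_2$. Also $L_\eta(J_N-z)=\log|z|+O(K/|z|)$ at infinity. Hence $L_\eta(J_N-z)\to U^\eta(z)$ uniformly on the plane. The formula
\[
NL_\eta(X)=\max_{0\le j\le N}\big[\log\|\wedge^jX\|+(N-j)\log\eta\big]
\]
shows that $L_\eta$ is plurisubharmonic, so $U^\eta$ is continuous and subharmonic. We need three further facts.

(P1) Let $\nu$ have finite second moment and $U_\nu\le U_\mu$. Averaging over circles of radius larger than $K$ shows that $\nu$ is supported in $\{|z|\le K\}$ and that $U_\nu=U_\mu$ outside this disk. The two measures therefore have the same harmonic moments. The Riesz decomposition then gives $\int u\,d\nu\le\int u\,d\mu$ for every $u$ subharmonic near the disk. This applies to any compactly supported $\mu$. In particular, $\Rc$ is compact.

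(P2) If $U_\nu\le U_{\nu'}+\epsilon$ for compactly supported probability measures, then
\[
\Sigma(\nu)\le\int U_{\nu'}\,d\nu+\epsilon=\int U_\nu\,d\nu'+\epsilon\le\Sigma(\nu')+2\epsilon .
\]
If $\nu\preceq\nu'$ and the two energies are finite and equal, then $\nu-\nu'$ has zero energy, so $\nu=\nu'$.

(P3) If $\|X_N-J_N\|_2\to0$ along a sequence $N\to\infty$, every limit point of $\mu_{X_N}$ belongs to $\Rc$. Indeed, $U_{\mu_{X_N}}(z)\le L_\eta(X_N-z)\le U^\eta(z)+o(1)$ for each $\eta$. The same argument applies to averages of such distributions. This proves necessity in Theorem 1(a) and the second assertion of Theorem 2(a).

\paragraph{Volume in block triangular coordinates}
Fix block sizes $n_1,\dots,n_m$ with sum $N$. A \emph{frame} for $X$ is a unitary matrix $Q$, orthogonal in the real case, such that
\[
X=Q(B+R)Q^\dagger,\qquad B=B_1\oplus\dots\oplus B_m ,
\]
with $R$ strictly block upper triangular. Two frames define the same invariant flag if they differ by a block diagonal factor. Put
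\[
W(B)=\prod_{a<b}\ \prod_{\lambda\in\operatorname{spec}B_a}\ \prod_{\lambda'\in\operatorname{spec}B_b}|\lambda-\lambda'|^\beta .
\]
If all blocks have size at most $\kappa N$, at most $\kappa N^2$ ordered pairs of eigenvalues share a block. Therefore
\begin{equation}
\log W(B)\le\tfrac\beta2N^2\,[\Sigma_M(\mu_X)+\kappa M].
\label{eq:Wupper}
\end{equation}

\begin{result}{Lemma 1}
Let $\Xc,\Yc$ be Borel sets of matrices, and let $Z$ be a random block diagonal matrix with a fixed law. Suppose that each $X\in\Xc$ with simple spectrum has an invariant flag all of whose frames satisfy
\begin{equation}
\big\langle W(B+Z)\,\mathbf 1_{\Yc}(X+QZQ^\dagger)\big\rangle\ge\theta\,W(B).
\label{eq:transfer}
\end{equation}
Then $\vol\Yc\ge\theta\vol\Xc/N!$. More generally, if a weight $f\ge0$ always satisfies $f(X+QZQ^\dagger)\ge\theta' f(X)$ for $X\in\Xc$, then $\int_{\Yc}f\ge\theta\theta'\int_{\Xc}f/N!$.
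\end{result}

\emph{Proof.} Lebesgue measure pulls back to a constant multiple of $W(B)\,dQ\,dB\,dR$, where $dQ$ is Haar measure. To see this, parametrize variations of the flag by a strictly block lower triangular matrix $A$. The corresponding lower part of $Q^\dagger dX\,Q$ is that of $[A,B+R]$. This linear map is triangular when blocks are ordered by distance from the diagonal. Its diagonal parts are $A_{ba}\mapsto A_{ba}B_a-B_bA_{ba}$, so its real determinant has modulus $W(B)$.

Almost every matrix has simple spectrum, and then at most $N!$ invariant flags. The area formula and the translation $B\to B+Z$ give
\[
N!\vol\Yc\ge C_N\int\mathbf 1_{\Yc}(X)W(B)\,dQ\,dB\,dR
=C_N\int\big\langle\mathbf 1_{\Yc}(X+QZQ^\dagger)W(B+Z)\big\rangle\,dQ\,dB\,dR .
\]
Restrict the last integral to triples with $X\in\Xc$ that satisfy (\ref{eq:transfer}). By the area formula again, the result is at least $\theta\vol\Xc$. Inserting $f$ proves the weighted version. $\square$

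\paragraph{Derivation of the upper bound}
Fix $m$ and take block sizes $N/m+O(1)$, at most one of them odd. Every matrix with simple spectrum then has a frame, over either field. Let $Z$ be real and block diagonal, with independent columns. In a block of size $n$, each column is $\sigma^2v$, where $v$ is centered Gaussian with covariance $I_n/n$, conditioned on $|v|\le2$. Thus $\|Z\|_2\le2\sigma^2$. The next lemma adapts regularization by noise \cite{sniady,gwz} to the diagonal blocks and to the energy.

\begin{result}{Lemma 2}
Assume (H) and $\Sigma(\mu)>-\infty$. There is $C$, depending only on $K$, such that
\[
\liminf_{\sigma\to0}\liminf_{N\to\infty}\ \inf\frac{2}{\beta N^2}\vev{\log W(B+Z)}\ge\Sigma(\mu)-\frac Cm .
\]
The infimum is over all $X$ with $\|X-J_N\|_2\le\sigma$ and all their frames.
\end{result}

\emph{Proof.} Fix $z$ and put $Y=B+R+Z-z$. For small $\sigma$, the matrix $QYQ^\dagger$ is within $2\sigma$ of $J_N-z$. Let $k_0$ count the singular values of $J_N-z$ below $2\sqrt\sigma$, and set $k=\min(N,k_0+\lceil4\sigma N\rceil)$. By Mirsky's inequality, $Y$ has at most $k$ singular values below $\sqrt\sigma$. Hence
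\begin{equation}
\log|\det Y|\ge NL_{\sqrt\sigma}(Y)-\log\Pi(Y^{-1}),\qquad \Pi(T)=\max_{0\le j\le k}\|\wedge^jT\| .
\label{eq:det}
\end{equation}
The function $\Pi$ is submultiplicative. Since $\sigma N\le k\le N$,
\begin{equation}
N^j/j!\le(eN/j)^j\le(e/\sigma)^k\qquad(1\le j\le k).
\label{eq:binom}
\end{equation}

Let $R_a$ retain only block row $a$ of $R$. Put $Y_a=B_a+Z_a-z$, and extend it by identity blocks to an $N\times N$ matrix $\hat Y_a$. Then
\[
Y=(1+R_m)\hat Y_m\cdots(1+R_1)\hat Y_1,\qquad (1+R_a)^{-1}=1-R_a .
\]
We have $\|1-R_a\|_2\le K+2$. The arithmetic--geometric mean inequality gives $\|\wedge^j(1-R_a)\|\le[(K+2)^2N/j]^{j/2}$. Thus $\Pi(1-R_a)\le\sigma^{-k}$ for small $\sigma$.

Next consider $Y_a$, of size $n$. For a set $S$ of $j$ columns, order the columns with those of $S$ last. Let $d_{S,l}$ be the distance of the $l$th column from the end to the span of its predecessors. The rows $S$ of $Y_a^{-1}$ span a volume $\prod_{l\le j}d_{S,l}^{-1}$, so
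\[
\|\wedge^jY_a^{-1}\|^{1/2}\le\sum_{|S|=j}\ \prod_{l=1}^j d_{S,l}^{-1/2}.
\]
Given the predecessors, $d_{S,l}=|P(w+\sigma^2v)|$ for a fixed vector $w$ and a complex orthogonal projection $P$ of rank $l$. On real vectors, $P$ has Gram matrix $(P+\bar P)/2\ge P/2$. It therefore has $l$ real singular values at least $2^{-1/2}$. For unconditioned $v$, it follows that $d_{S,l}\ge\sigma^2(2n)^{-1/2}|w'+v'|$, with $w'$ fixed and $v'$ standard Gaussian in $\mathbb R^l$.

Now $\vev{|w'+v'|^{-1/2}}\le\vev{|v'|^{-1/2}}\le Cl^{-1/4}$, and the conditioning $|v|\le2$ costs a factor at most $4/3$. The conditional mean of $d_{S,l}^{-1/2}$ is thus at most $C\sigma^{-1}(n/l)^{1/4}$. Successive conditioning and (\ref{eq:binom}) give, for small $\sigma$,
\[
\vev{\Pi(\hat Y_a^{-1})^{1/2}}\le\sum_{j\le k}\binom nj\Big(\frac C\sigma\Big)^j\Big(\frac{n^j}{j!}\Big)^{1/4}\le\sigma^{-3k}.
\]
Jensen's inequality and the factorization yield
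\begin{equation}
\vev{\log\Pi(Y^{-1})}\le7mk\log(1/\sigma).
\label{eq:Pi}
\end{equation}

Fix $\eta>0$. For the rest of this proof, $o(1)$ refers to $N\to\infty$ followed by $\sigma\to0$, uniformly in $z$, $X$ and the frame. If $2\sigma^{1/4}\le\eta$, each singular value counted by $k_0$ contributes at least $\frac14\log(1/\sigma)$ to $N(L_\eta-L_{2\sqrt\sigma})(J_N-z)$. Consequently
\[
(k/N)\log(1/\sigma)\le4[U^\eta(z)-U_\mu(z)]+o(1).
\]
Also $L_{\sqrt\sigma}(Y)\ge U_\mu(z)-o(1)$. Put $\tilde\mu=\vev{\mu_{B+Z}}$ and $c=28m$. Equations (\ref{eq:det}) and (\ref{eq:Pi}) give, on the whole plane,
\begin{equation}
U_{\tilde\mu}\ge(1+c)U_\mu-cU^\eta-o(1).
\label{eq:pointwise}
\end{equation}

Let $\delta=\int(U^\eta-U_\mu)\,d\mu$. It tends to zero with $\eta$, because $\Sigma(\mu)$ is finite. Integrating (\ref{eq:pointwise}) against $\mu$ gives
\[
\int U_\mu\,d\tilde\mu=\int U_{\tilde\mu}\,d\mu\ge\Sigma(\mu)-c\delta-o(1).
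\]
Since $U^\eta$ is continuous, subharmonic and of logarithmic growth, (P3) and (P1) give $\int U^\eta d\tilde\mu\le\Sigma(\mu)+\delta+o(1)$. Integrating (\ref{eq:pointwise}) against $\tilde\mu$ now shows that
\[
\Sigma(\tilde\mu)\ge\Sigma(\mu)-c(c+2)\delta-o(1).
\]

Finally, write $\tilde\mu=\sum_a\tilde\mu_a$, where $\tilde\mu_a$ is the contribution of block $a$ and has mass $n_a/N$. Independence of the blocks gives
\[
\vev{\log W(B+Z)}=\tfrac\beta2N^2\Big[\Sigma(\tilde\mu)-\sum_a\iint\log|z-w|\,d\tilde\mu_a\,d\tilde\mu_a\Big].
\]
The last sum is at most $C/m$, by $\log|z-w|\le\log(1+|z|)+\log(1+|w|)$ and the second moment bound. Let $\eta\to0$. $\square$

To prove (\ref{eq:upper}), take $\nu\in\Rc$ and a number $b>\Sigma(\nu)$. Choose $M$ and an open neighborhood $O_\nu$ such that $\Sigma_M(\mu_X)<b$ whenever $\mu_X\in O_\nu$ and $\|X\|_2\le K+1$. Let $\Xc$ be the part of the ball of radius $\sigma$ around $J_N$ where $\mu_X\in O_\nu$. Let $\Yc$ be the concentric ball of radius $\sigma+2\sigma^2$. By (\ref{eq:Wupper}), Lemma 2 and Jensen's inequality, (\ref{eq:transfer}) holds for small $\sigma$ and large $N$ with
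\[
\log\theta=\tfrac\beta2N^2\big[\Sigma(\mu)-b-(C+2M+1)/m\big].
\]
Lemma 1 gives $P_\sigma(\mu_{J_N+E}\in O_\nu)\le N!\,(1+2\sigma)^{\beta N^2}/\theta$. Letting $N\to\infty$, then $\sigma\to0$, then $m\to\infty$, we bound its exponent by $-\frac\beta2[\Sigma(\mu)-b]$.

Cover the compact set $F\cap\Rc$ by finitely many such neighborhoods. By (P3), for small $\sigma$ and large $N$ they contain every $\mu_{J_N+E}$ that lies in $F$. Since each $b>\Sigma(\nu)$ was arbitrary, (\ref{eq:upper}) follows.

\paragraph{Moving the eigenvalues}
Let $\omega$ be the uniform measure on the unit circle. The first lemma is a form of the known approximation of Jensen measures by analytic disks \cite{poletsky,bs}.

\begin{result}{Lemma 3}
Let $\nu\preceq\mu'$, with $\mu'$ compactly supported in an open disk $\mathcal D$ centered at zero. Then $(\nu,\mu')$ is a weak limit of pairs
\[
\Big(\frac1p\sum_{i=1}^p\delta_{f_i(0)},\ \frac1p\sum_{i=1}^p(f_i)_*\omega\Big),
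\]
where the $f_i$ are nonconstant polynomials mapping the closed unit disk into $\mathcal D$, with $f_i(0)\in\supp\nu$.
\end{result}

\emph{Proof.} Constant polynomials and arbitrary convex weights can be approximated, so we may allow them. If the claim fails, the Hahn--Banach theorem gives continuous functions $\psi$ on $\supp\nu$ and $\varphi$ on $\overline{\mathcal D}$ such that $\psi(f(0))\le\int\varphi\circ f\,d\omega$ for all admissible $f$, but $\int\psi\,d\nu>\int\varphi\,d\mu'$.

Poletsky's theorem \cite{poletsky} states that $u(z)=\inf\int\varphi\circ f\,d\omega$ is subharmonic in $\mathcal D$. The infimum is over maps $f$ holomorphic near the closed unit disk, with values in $\mathcal D$ and $f(0)=z$. Taylor approximation reduces it to polynomials. We have $u\le\varphi$, and $u\ge\psi$ on $\supp\nu$. Thus $\int u\,d\nu>\int u\,d\mu'$, contrary to (P1). $\square$

\begin{result}{Lemma 4}
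Let $\nu\preceq\mu'$, with $\mu'$ supported in $\{|z|\le K'\}$ and $\nu$ invariant under conjugation in the real case. For each $\gamma>0$ there are $n$ and $r>0$ with the following property for large $N$. Every $X$ with simple spectrum, $\|X\|\le K'$ and $d(\mu_X,\mu')\le r$ has a frame whose blocks have size $n$, except for a smaller last block. In this frame there is a block diagonal $B'$ such that
\[
\|B'-B\|_2\le\gamma,\qquad d(\mu_{B'},\nu)\le\gamma,\qquad \operatorname{spec}B'\subset\operatorname{conv}(\supp\nu).
\]
\end{result}

\emph{Proof.} It suffices to obtain errors $O(\gamma)$, with constants depending only on $K'$.

\emph{Step 1: a model pair.} Apply Lemma 3 in the disk of radius $K'+1$, approximating both measures within $\gamma$ in quadratic Wasserstein distance. A nonconstant polynomial is real at only finitely many points of the circle. We can therefore choose $b\in(0,1)$ such that $p^{-1}\sum_i(f_i)_*\omega$ gives mass less than $\gamma^2$ to the strip $|\im z|\le b$.

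Let $C_q$ and $S_q$ be the cyclic and nilpotent shifts of size $q$. Define matrices of size $k=pq$ by
\[
D=\bigoplus_if_i(C_q),\qquad D'=\bigoplus_if_i(S_q).
\]
The matrix $D$ is normal, and the eigenvalues of $D'$ are the points $f_i(0)$. The two shifts are contractions that differ in one entry. By telescoping powers, the unnormalized Frobenius norm of $D-D'$ is bounded in $q$. Fix $q$ so large that $\|D-D'\|_2\le\gamma b$, that the eigenvalues $\xi_0,\dots,\xi_{k-1}$ of $D$ approximate $\mu'$ within $2\gamma$, and that at most $\gamma^2k$ of them lie in the strip.

\emph{Step 2: types.} Group the eigenvalues of $X$ into \emph{units}. In the complex case a unit is one eigenvalue. In the real case it is a conjugate pair or two consecutive real eigenvalues, with one eigenvalue left over if $N$ is odd. The squared gaps within the real pairs sum to at most $4K'^2$.

Put $h=\lceil\gamma^{-2}\rceil$, and let a block consist of $k^h$ units. Thus $n=k^h$ in the complex case and $n=2k^h$ in the real case. Set aside fewer than $n$ eigenvalues for the last block. For small $r$ and large $N$, an optimal matching assigns each remaining unit a type $l\in\{0,\dots,k-1\}$. Each type occurs equally often, and the mean square distance from a unit to its $\xi_l$ is $O(\gamma^2)$. In the real case we match after reflecting all points into the upper half-plane, representing a real pair by its midpoint.

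\emph{Step 3: ordering.} Label the positions in a block by $h$ digits in base $k$. At each position place a unit whose type equals the digit sum modulo $k$. Take the Schur form, real or complex, with this ordering. This defines the frame.

For $0\le j<h$, let $B^{(j)}$ retain the entries of the full blocks that join positions whose most significant differing digit is $j$. These matrices have disjoint supports, so some $j$ has $\|B^{(j)}\|_2\le K'\gamma$. Delete these entries.

A \emph{line} is a set of $k$ positions in a block that differ only in digit $j$. It contains one unit of each type. Order the lines lexicographically by their other digits. Each surviving entry between distinct units has its row in an earlier line than its column, since the most significant differing digit is not $j$. The matrix is therefore block upper triangular with respect to the lines. Its restriction to a line is the direct sum of the diagonal pieces of the $k$ units.

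\emph{Step 4: replacement.} In the complex case, move each eigenvalue to its $\xi_l$, at a total cost $O(\gamma)$. Each line now carries a unitary conjugate of $D$. Replace it by the same conjugate of $D'$.

In the real case, each unit is orthogonally similar to
\[
\begin{pmatrix}a&x+y\\x-y&a\end{pmatrix},\qquad x,y\ge0,
\]
whose eigenvalues are $a\pm\sqrt{x^2-y^2}$. If $\xi_l$ lies in the strip, replace the unit by the real $2\times2$ form of $\xi_l$. These replacements cost $O(\gamma)$. Otherwise replace $a$ by $\re\xi_l$ and $y$ by $y'=\sqrt{x^2+(\im\xi_l)^2}$. The change is bounded by a constant times the matching distance, plus the gap for a real pair. The total cost is again $O(\gamma)$ for large $N$.

The new unit is conjugate to the real form of $\xi_l$ or $\bar\xi_l$ through $\operatorname{diag}((x+y')/|\im\xi_l|,1)$, and these two real forms are orthogonally similar. Each line therefore carries $V\hat DV^{-1}$, where the hat denotes the real form and $\|V\|\|V^{-1}\|=O(1/b)$. Replace it by $V\hat D'V^{-1}$. This costs $O(\gamma)$ by Step 1.

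In either case, replace the last block by the mean of $\nu$ times the identity, at a cost $o(1)$. All other eigenvalues are now the points $f_i(0)$, together with their conjugates in the real case, in equal proportions. The three assertions follow. $\square$

\paragraph{Derivation of the lower bound}
Let $G$ have independent Gaussian entries of variance $1/N$ over the given field. For fixed $\varsigma>0$, the eigenvalue distribution of $J_N+\varsigma G$ converges in probability to a measure $\mu_\varsigma$ supported in $\{|z|\le K+2\varsigma\}$. Moreover, $U_{\mu_\varsigma}\downarrow U_\mu$ as $\varsigma\downarrow0$. For complex $G$ these are Theorem 6 and Proposition 5 of \cite{sniady}. The universality principle of \cite{tv} gives the same limit for any centered i.i.d.\ entries of variance $1/N$ with a fixed rescaled law. In particular,
\begin{equation}
\mu\preceq\mu_\varsigma,\qquad \limsup_{\varsigma\to0}\Sigma(\mu_\varsigma)\le\Sigma(\mu).
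\label{eq:sniady}
\end{equation}

Let $\nu\in\Rc$. Apply Lemma 4 to a typical $J_N+\varsigma G$, with $\mu'=\mu_\varsigma$ and $\gamma=\varsigma$, and let $\varsigma\to0$ slowly with $N$. This proves sufficiency in Theorem 1(a). All the resulting eigenvalues lie in $\operatorname{conv}(\supp\nu)$, which also completes Theorem 2(a).

Now suppose $\Sigma(\nu)>-\infty$ and fix $\epsilon>0$. Let $\mathcal T$ be the event that $d(\mu_{J_N+E},\nu)<\epsilon$ and that every eigenvalue is within $\epsilon$ of $\operatorname{conv}(\supp\nu)$. We prove
\begin{equation}
\liminf_{\sigma\to0}\liminf_{N\to\infty}N^{-2}\log P_\sigma(\mathcal T)\ge-I(\nu),
\label{eq:strong}
\end{equation}
which implies (\ref{eq:lower}). Fix a small $\sigma$ and put $\varsigma=\sigma-\sigma^2$.

For independent $\zeta,\zeta'$ uniform on $[-1,1]$, the kernel $\ell_s(z)=\vev{\log|z+s(\zeta-\zeta')|}$ is continuous. By scaling, $\ell_s(z)-\log|z|$ is bounded below uniformly in $s$ and $z$, and it tends to zero with $s$ for $z\ne0$. Define $\Sigma^s$ like $\Sigma$, with kernel $\ell_s(z-w)$. By Fatou's lemma we can choose $s\le\min(\sigma^2,\epsilon)/4$ such that $\Sigma^s(\nu)>\Sigma(\nu)-\sigma$.

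Apply Lemma 4 with $\mu'=\mu_\varsigma$ and $K'=K+3$. Take $\gamma\le s$ so small that its conclusion implies $\Sigma^s(\mu_{B'})>\Sigma(\nu)-\sigma$. Let
\[
\Xc=\{X:\ \|X-J_N\|_2\le\varsigma,\ \|X\|\le K',\ d(\mu_X,\mu_\varsigma)\le r\}.
\]
Choosing $M$ large and decreasing $r$, we obtain from (\ref{eq:Wupper}), for large $N$,
\begin{equation}
\log W(B)\le\tfrac\beta2N^2[\Sigma(\mu_\varsigma)+\sigma]\qquad\text{on }\Xc.
\label{eq:Wstart}
\end{equation}

With probability tending to $1/2$, we have both $J_N+\varsigma G\in\Xc$ and $\|G\|_2\ge1-N^{-1/2}$. On this shell the Gaussian density is at most $e^{O(N^{3/2})}$ times its minimum over the ball of radius $\varsigma$. That minimum is at most the reciprocal of the ball's volume. Hence $\Xc$ fills a fraction at least $e^{-O(N^{3/2})}$ of this ball.

Let $Z$ be uniform among the block diagonal matrices with $\|Z\|_2\le\sigma^2$. Its law is unchanged when the frame is changed within a flag. Let $\Yc$ be the part of the ball of radius $\sigma$ around $J_N$ where $\mathcal T$ holds. For $X\in\Xc$, with $B'$ from Lemma 4, consider
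\[
B''=B'+Z'+s\bigoplus_a\zeta_aI_{n_a},\qquad \|Z'\|_2\le N^{-n-1},\quad\zeta_a\in[-1,1],
\]
where $Z'$ is block diagonal. The eigenvalues of two $n\times n$ matrices $A,A'$ can be matched within $4(\|A\|+\|A'\|)^{1-1/n}\|A-A'\|^{1/n}$ \cite{bhatia}. Since $\|B'\|=O(\sqrt N)$, adding $Z'$ moves every eigenvalue by $o(1)$. For large $N$ we therefore have $\|B''-B\|_2\le\sigma^2$ and $Q(B''+R)Q^\dagger\in\Yc$.

Average over independent uniform $\zeta_a$. Only $O(N)$ pairs of eigenvalues share a block, so uniformly in $Z'$,
\[
\vev{\log W(B'')}_\zeta=\tfrac\beta2N^2[\Sigma^s(\mu_{B'})+o(1)].
\]
For each fixed $\zeta$, the matrices $B''-B$ form a ball whose probability under $Z$ is $e^{-O(N\log N)}$, independently of $\zeta$. This is because the block diagonal matrices have real dimension at most $2nN$. Restrict the left side of (\ref{eq:transfer}) to this ball, average over $\zeta$, and apply Jensen's inequality. Together with (\ref{eq:Wstart}), this proves (\ref{eq:transfer}) for large $N$ with
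\[
\log\theta=\tfrac\beta2N^2[\Sigma(\nu)-\Sigma(\mu_\varsigma)-3\sigma].
\]
Lemma 1 gives
\[
\liminf_{N\to\infty}N^{-2}\log P_\sigma(\mathcal T)\ge\beta\log(1-\sigma)+\tfrac\beta2[\Sigma(\nu)-\Sigma(\mu_\varsigma)-3\sigma].
\]
Now (\ref{eq:sniady}) yields (\ref{eq:strong}), completing Theorem 1(b).

\paragraph{Independent noise}
Write $E=\sigma\Xi$ in Theorem 1(c). By the Cauchy--Schwarz inequality, the density $f$ of $\Xi$ satisfies
\[
|\log f(\Xi)-\log f(\Xi')|\le CN^2(1+\|\Xi\|_2+\|\Xi'\|_2)\,\|\Xi-\Xi'\|_2 .
\]
Both arguments above change $E$ by $O(\sigma^2)$. On bounded sets of $\Xi$, this changes $\log f$ by $O(\sigma N^2)$, so the weighted form of Lemma 1 applies.

For the upper bound, restrict to $\|\Xi\|_2\le L$, use Lemma 2 with radius $L\sigma$, and let $\Yc$ be the whole space. The discarded event has probability at most $e^{-(cL^2-C)N^2}$, and we let $L\to\infty$ last. For the lower bound, define $\Xc$ by $\|\Xi\|\le C$ and $d(\mu_X,\mu_\sigma)\le r$, and let $\Yc$ be the event $\mathcal T$. For large $C$, the probability of $\Xc$ tends to one, by the sub-Gaussian norm bound and \cite{tv}. The rest of the proof is unchanged.

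\paragraph{Convex target sets}
We prove Theorem 2(b). Let $\nu_0\in\Rc$ have its support in the interior of $\Omega$, and let $\Omega'$ be the complement of that interior. Every component of $\mathbb C\setminus\Omega$ is unbounded. By (P1) and harmonic continuation, $U_\nu=U_{\nu_0}$ off $\Omega$ for every $\nu\in\Rc_\Omega$. Monotone convergence along an outward normal extends this equality to all of $\Omega'$.

A subharmonic function that lies below $U_\mu$ and equals it near infinity is the potential of a measure $\preceq\mu$. We apply this to three maxima of potentials, all of which preserve conjugation symmetry.

First, $U_\mu-U_{\nu_0}$ is bounded above on $\Omega'$. For large $C$, the function $\max(U_{\nu_0},U_\mu-C)$ therefore defines a measure in $\Rc_\Omega$. Its energy is finite by (P2). Hence $\Sigma$ has a finite maximum on the compact set $\Rc_\Omega$, attained at some $\nu_*$.

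Second, for any $\nu\in\Rc_\Omega$, the function $\max(U_\nu,U_{\nu_*})$ defines a measure in $\Rc_\Omega$ that dominates $\nu_*$. By (P2) it equals $\nu_*$. Thus $\nu\preceq\nu_*$, and $\nu_*$ is the unique maximizer.

Third, upper semicontinuity shows that $\max(U_{\nu_*}-\epsilon,U_{\nu_0})$ equals $U_{\nu_0}$ on a neighborhood of $\Omega'$. It defines a reachable measure with compact support in the interior of $\Omega$, and with $\Sigma\ge\Sigma(\nu_*)-2\epsilon$ by (P2).

Applying (\ref{eq:strong}) to this last measure and letting $\epsilon\to0$ gives the lower bound. The upper bound is (\ref{eq:upper}) for the closed set of measures supported in $\Omega$. On the closed subset where $d(\nu,\nu_*)\ge\epsilon$, the infimum of $I$ is strictly larger than $I(\nu_*)$, by compactness and uniqueness. This proves the conditional convergence.

\paragraph{Threshold with reciprocal correlations}
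We prove Theorem 3. Since $\mu$ depends only on $g$ and $t$, we may compute it using complex Gaussian entries and disregard the diagonal. For $i<j$, let $H_{ij}$ be independent circular Gaussians of variance $|t_{ij}|/N$, and put $H_{ji}=\operatorname{sgn}(t_{ij})\bar H_{ij}$. For complex $w$, define
\[
H(w)_{ij}=(g_{ij}/g_{ji})^{w/2}H_{ij},
\]
with value zero when $t_{ij}=0$. The matrix $H(1)$ has the covariances in (\ref{eq:model}) and variances at most $|\tau_{ij}|g_{ij}^2/N$. We may therefore write $J=H(1)+X$, where $X$ is independent of $H$ and has independent circular Gaussian entries.

The function $w\mapsto\vev{L_\eta(H(1)+wX-z)}$ is subharmonic and radial, so it is nondecreasing in $|w|$. The function $\phi(w)=\vev{L_\eta(H(w)-z)}$ is also subharmonic. An imaginary shift of $w$ only rotates the phases of reciprocal entries in opposite directions, which preserves their law. Hence $\phi$ is a convex function of $\re w$. A similar convexity argument is used in \cite{ckmyz}. Since $H(-w)$ has the law of $H(w)^T$, the function $\phi$ is even, and so $\phi(1)\ge\phi(0)$. Altogether,
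\[
\vev{L_\eta(J-z)}\ge\vev{L_\eta(H-z)}.
\]
Letting $N\to\infty$ and then $\eta\to0$ shows that the Brown measure $\nu_0$ associated with $H$ satisfies $\nu_0\preceq\mu$. It is invariant under conjugation, so $\nu_0\in\Rc$.

The Hermitian part of $H$ has variance profile $t_+/N$. Let $e_+$ be the right edge of its limiting eigenvalue distribution. The numerical range of the limit operator of $H$ lies in $\{\re z\le e_+\}$, and so does $\supp\nu_0$. Hence $\alpha_*\le e_+$. Every reachable measure has mean zero by (P1), so $\alpha_*\ge0$. If $\tau\le0$, then $e_+=0$ and the two bounds agree.

If $\tau\ge0$, then $H$ is Hermitian and $\nu_0$ is a real measure with right edge $e_+$. Suppose that some $\nu\in\Rc$ were supported in $\{\re z\le a\}$ with $a<e_+$. By (P1) and harmonic continuation, $U_\nu=U_{\nu_0}$ on the connected set $\{\re z>a\}\setminus(a,e_+]$. The potentials would then agree almost everywhere in $\{\re z>a\}$, and $\nu_0$ would have no mass there. This is a contradiction, so $\alpha_*=e_+$.

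The identity $e_+=\Lambda$ is a form of Lehner's formula \cite{lehner}, and we recall the short argument. Let $T$ be the integral operator with kernel $t_+$. The limiting Hermitian law is a mixture $\int_0^1\varrho_x\,dx$ of symmetric measures whose Stieltjes transforms $c(x)=\int(z-\lambda)^{-1}d\varrho_x(\lambda)$ solve $1/c+Tc=z$ \cite{shl}. For real $z>e_+$ this solution is bounded and positive, so $\Lambda\le e_+$. Conversely, suppose that a bounded positive $c$ satisfies $1/c+Tc\le z$. The iterates of $u\mapsto(1+uTu)/z$, started from zero, stay below $c$. They increase to the moment series $\sum_jz^{-j-1}\int\lambda^j\,d\varrho_x$. Its integral over $x$ is therefore finite, which forces $z\ge e_+$.

Finally, suppose $(1-|\tau|)g^2\ge\delta^2>0$. We may then take $J=J'+\delta G$, with $G$ an independent complex Ginibre matrix. The function $w\mapsto\vev{L_\eta(w(J'-z)+\delta G)}$ is subharmonic and radial. Comparing $w=1$ with $w=0$ gives $U_\mu(z)\ge\log\delta-1/2$ for all $z$, the right side being the potential at the center of the circular law of radius $\delta$. Thus $\Sigma(\mu)>-\infty$. $\square$

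\end{document}
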